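# Minimizing Fixed-Rank Quasi-Concave Functions from Values Alone: A More General FPTAS and Near-Optimal Use of Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Ravi gave an FPTAS for minimizing a quasi-concave function $f(x)=g(a_1^Tx,\dots,a_k^Tx)$ of fixed rank $k$ over a compact convex set. Their scheme is given the vectors $a_i$, the function $g$, its gradient and a partial inverse, and it assumes monotonicity, polynomial growth and positivity. We give a deterministic FPTAS that needs none of these inputs. It evaluates $f$ at points of $\mathbb R^n$, optimizes linear functions over the set, knows a bound on the magnitudes involved, and returns an extreme point.

We also replace the three assumptions by one weaker condition that allows non-monotone objectives. In this generality the guarantee holds up to a displacement $\delta$ of the points, at a cost polynomial in $\log(1/\delta)$. A mild continuity bound removes the displacement.

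Finally, a variant of the algorithm is nearly optimal for *every* non-negative quasi-concave $f$ of fixed rank, again up to displacement. Suppose that some randomized procedure designed for $f$ achieves ratio $\alpha$ on all compact convex subsets of a box with $T$ oracle calls. Then our algorithm achieves ratio $(1+\epsilon)\alpha$ in time polynomial in $T$ and the input size, and the number of linear problems it solves is $T$ times logarithmic factors.

**Key words:** quasi-concave minimization; approximation schemes; value oracles; oracle complexity.

## 1 Introduction

Quasi-concave objectives describe economies of scale and products of costs. Minimizing them is NP-hard already for a product of two positive linear functions over a polytope [18]. Approximation schemes are known when the objective depends on a few given linear forms and is otherwise well behaved. We ask which objectives of this kind admit a scheme, and how much the scheme has to be told about them.

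**Definition 1.1** *A function $f:\mathbb R^n\to\mathbb R_+$ is* quasi-concave *if the set $\{f\ge\lambda\}$ is convex for every $\lambda$.*

**Definition 1.2** *It has* rank at most $k$ *if $f(x)=g(A^Tx)$ for some real matrix $A=[a_1\cdots a_k]$ and some function $g$.*

A non-negative $g$ that is quasi-concave only on a convex domain, such as $y_1y_2$ on $\mathbb R^2_+$, fits these definitions once it is extended by zero.

Goyal and Ravi [10, Theorem 2.7] obtain a fully polynomial time approximation scheme (FPTAS) for fixed $k$ under three conditions.

- **(P1)** $g$ is non-decreasing on $\mathbb R^k_+$.
- **(P2)** $g(ty)\le t^cg(y)$ for $y\in\mathbb R^k_+$ and $t\ge1$.
- **(P3)** Every $a_i^Tx$ is positive on the feasible set.

Their algorithm returns an extreme point. It receives $A$, together with black boxes for $g$, for $\nabla g$, and for solving $g(y)=\lambda$ in one coordinate.

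Mittal and Schulz [20] give schemes under similar conditions, one of which does not need quasi-concavity. The convex Pareto sets of Diakonikolas and Yannakakis [7] and the multi-parametric scheme of Helfrich et al. [14] avoid gradients by searching a grid of weighted sums of the $a_i$. All of these work in the given coordinates $a_i^Tx$.

Vavasis [21] treats non-monotone quadratics, but measures the error against the range of the objective. Magnanti and Stratila [16] obtain relative error for piecewise-linear approximations of separable concave functions whose terms are non-negative on a polyhedron. Kelner and Nikolova [15] derive a randomized scheme from a smoothed analysis, under a polynomial Lipschitz bound. They also raise the problem of finding the span of the $a_i$ when $f$ is an oracle, and indicate that this is possible under further conditions on $f$.

We strengthen the theorem of [10] in three ways. The rank is fixed throughout, and Section 1.1 gives the exact model.

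1. **No representation is needed.** Under (P1)–(P3), values of $f$ and a bound on the magnitudes involved suffice for a deterministic FPTAS that returns an extreme point (Corollary 2.9).

2. **The class is larger.** One condition on an unknown polyhedron replaces (P1)–(P3) (Theorem 2.8). The guarantee then allows an exponentially small displacement of the points, which a continuity bound removes. For example, we obtain an FPTAS with relative error for rational concave quadratics of fixed rank that are non-negative on $\{0,1\}^n$, over any 0-1 set with efficient linear optimization (Theorem 3.1).

3. **No oracle method does much better, for any objective.** Fix any $f$ as in Definitions 1.1 and 1.2. Consider any randomized procedure that may know $f$ completely, sees the feasible set through oracles, and works for all compact convex subsets of the cube. One deterministic algorithm matches its ratio up to $1+\epsilon$ and the displacement, and matches its number of oracle calls up to logarithmic factors. The running time is polynomial in that number and the input size (Theorem 2.10). For Lipschitz objectives bounded away from zero, a polynomial number of oracle calls is therefore sufficient for an FPTAS as well as necessary (Corollary 2.11).

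Several of our techniques have precedents. Finding a polytope with few facets between two explicit polytopes was studied by Mitchell and Suri [19], Clarkson [5], Brönnimann and Goodrich [2] and Elbassioni [9], and we use the reweighting argument of [5, 2]. Our central step learns a family of halfspaces from counterexamples. Ben-David, Bshouty and Kushilevitz [1] solved such learning problems in fixed dimension, and Maass and Turán [6] learned a single halfspace by cutting planes. We need in addition a small family in which each inequality has been validated separately. A connection between oracle containment problems and polytope approximation also appears in Eisenbrand et al. [8].

### 1.1 Model and Assumptions

The number $k$ is fixed. Hidden constants and degrees of polynomials may depend on it, and we may assume $n\ge k$.

The feasible set $P$ is non-empty, compact and convex. After rescaling a bounding box, $P\subseteq\Omega=[0,1]^n$. The objective $f=g\circ A^T:\mathbb R^n\to\mathbb R_+$ is quasi-concave of rank at most $k$. Neither $A$ nor $g$ is known. The algorithm has the following.

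- A *value oracle*, which decides whether $f(x)\ge\lambda$ for rational $x\in\mathbb R^n$ and rational $\lambda$.
- An *optimization oracle*, which returns an extreme point of $P$ maximizing a given rational linear objective. A zero objective is read as $e_1$. This is the subroutine through which [10] uses $P$. We call the returned points *answers*. They may be irrational, since we read only polynomially many digits of each.
- An integer $L\ge1$ such that $2^{-L}\le f\le2^L$ on $P$. Section 3 shows how to allow the value zero in the applications.

Our replacement for (P1)–(P3) is the following.

**(P\*)** There are a number $c\ge1$ and a polyhedron $D\subseteq\mathbb R^k$, defined by $m$ inequalities and containing $A^TP$, such that
$$g(ty+(1-t)z)\ge t^cg(y)\qquad\text{for all } y,z\in D,\ 0<t\le1 .$$

The algorithm is not told $D$, $m$ or $c$. Conditions (P1)–(P3), where we may take $c\ge 1$, imply (P\*) with $D=\mathbb R^k_+$, because $g(ty+(1-t)z)\ge g(ty)\ge t^cg(y)$. Condition (P\*) also holds whenever $g^{1/c}$ is concave on $D$, with no monotonicity.

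A general quasi-concave function can jump. We therefore state the general results in a weak form, in the spirit of [11]. Let $B$ be the unit ball of the $\ell_1$-norm.

**Definition 1.3** *A point $\hat x\in P$ is an* $(\alpha,\delta)$-solution *if for every $x\in P$ there are $\hat x'\in\hat x+\delta B$ and $x'\in x+\delta B$ with $f(\hat x')\le\alpha f(x')$.*

An ordinary $\alpha$-approximation is an $(\alpha,\delta)$-solution for every $\delta$. We take $\alpha\ge1$ rational, and we take $\epsilon,\delta\in(0,1]$ to be powers of two. The *input size* is $n+L$ plus the encoding lengths of $\alpha$, $\epsilon$ and $\delta$.

The next definition describes the procedures that we compete with.

**Definition 1.4** *For an integer $T\ge2$, the function $f$ is* $(\alpha,\delta,T)$-solvable *if some randomized procedure has the following property. For every non-empty compact convex $P'\subseteq\Omega$, and all optimization and separation oracles for $P'$, it makes at most $T$ rational queries to these oracles and outputs an $(\alpha,\delta)$-solution for $P'$ with probability at least $2/3$. The procedure may depend on $f$ arbitrarily, and its running time is unrestricted.*

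Our algorithm searches over target values $\lambda$. For each one, it looks for a few linear objectives whose optimization either finds a point of value at most about $\alpha\lambda$, or confines $P$ to a polytope on which $f$ is at least about $\lambda$. We show that such objectives can be learned efficiently whenever they exist. We then deduce their existence from (P\*), and separately from Definition 1.4.

**Outline.** Section 2 contains the algorithm, its analysis and the main theorems. Section 3 treats 0-1 problems, and Section 4 concludes.

## 2 The Approximation Algorithm

We use four standard facts.

**(F1)** Let a convex function on $\mathbb R^d$ have a known Lipschitz bound and an oracle that evaluates it to any requested accuracy. Then a rational $\eta$-minimizer over a rational box or $\ell_1$-ball can be found deterministically in oracle time polynomial in $d$, $\log(1/\eta)$ and the encoding length of the data [11, Theorem 4.3.13].

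**(F2)** If the centroid of a convex body is not in the interior of a closed halfspace, then that halfspace contains at most a fraction $1-1/e<2/3$ of the volume [12].

**(F3)** For every discrete probability distribution on $\mathbb R^k$ and every $r\ge2$, some $O(r\log r)$ points of the support meet every open or closed halfspace of probability at least $1/r$ [13]. For finite support and rational weights, such a *$1/r$-net* can be computed deterministically in time polynomial in $r$ and the size of the data [17, 4].

**(F4)** In fixed dimension, the numbers of vertices and facets of a polytope are polynomially related, and a linear image of an $n$-cube has $n^{O(1)}$ of each. For rational data, the vertices, facets, volume and centroid of these polytopes are computable in polynomial time (see, e.g., [3]).

We begin with some notation. For $r\ge0$ let
$$f_r(x)=\min_{x'\in x+rB}f(x')=\min_{j,\pm}f(x\pm re_j).$$
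The second equality follows from quasi-concavity. Thus $f_r$ is quasi-concave, and it can be compared with a number using $2n$ value queries. Put
$$\theta=\frac{\delta}{40n},\qquad M=\frac{k2^{n+1}}{\theta\delta}.$$

Every answer $x$ is rounded to a rational point $\tilde x\in\Omega$ with $\|x-\tilde x\|_1\le M^{-2}\le\delta$. Given a target $\lambda>0$, we call the answer *good* if $f_{3\delta}(\tilde x)<\alpha\lambda$. Then
$$f_{4\delta}(x)<\alpha\lambda\ \text{ if $x$ is good},\qquad f_{2\delta}(x)\ge\alpha\lambda\ \text{ otherwise}.\tag{2.1}$$

The algorithm first obtains one answer $x^0$ and moves the origin to $\tilde x^0$. We keep the same names for the translated objects, so that $0\in\Omega\subseteq[-1,1]^n$.

Fix a target $\lambda$ for which $x^0$ is not good, and consider the convex sets
$$K=\{f_\delta\ge\alpha\lambda\},\qquad U=\{f\ge\lambda\}.$$
They satisfy $2\delta B\subseteq K\subseteq U$. Let $\phi(x)=\inf\{t>0: x\in tK\}$ be the gauge of $K$, and let $\psi$ be the gauge of $U$. Define
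$$\chi(x)=\min_{u\in2\delta B}\psi(x+u),\qquad \nu(x)=\max\{\phi(x),\phi(-x)\}.$$

**Lemma 2.1** *The functions $\phi,\chi,\nu$ are convex and can be evaluated to accuracy $\eta$ in time polynomial in $\log(1/\eta)$ and the size of the data. Moreover:*

1. *$\nu$ is a seminorm that vanishes on $\ker A^T$. Both $|\phi(x)-\phi(x')|$ and $|\chi(x)-\chi(x')|$ are at most $\nu(x-x')\le\|x-x'\|_1/\delta$.*
2. *If $\phi(x)<1$, then $x\in K$. Every answer that is not good has $\phi(x)\le1-20\theta$.*
3. *If $\chi(x)<1$, then $x\in U+2\delta B$. Every $x\in\Omega\cap(U+\delta B)$ has $\chi(x)\le1-20\theta$.*
4. *If $\chi(x)\le1$ and $t\ge0$, then $\chi((1+t)x)\le\chi(x)+2t$.*

*Proof:* The gauges are sublinear, and $0\le\psi\le\phi\le\|\cdot\|_1/\delta$. They vanish on $\ker A^T$ because $K$ contains this subspace. This gives convexity and part 1. The gauges can be evaluated by bisection with the value oracle, and then $\chi$ can be evaluated by (F1).

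The first statements of parts 2 and 3 follow from the definitions. An answer $x$ has $\|x\|_1\le n$. If it is not good, then (2.1) gives $(1+\delta/n)x\in K$. Hence $\phi(x)\le(1+\delta/n)^{-1}\le1-20\theta$.

If $x\in\Omega$ is within distance $\delta$ of $x'\in U$, then $\|x'\|_1\le2n$. So $(1-20\theta)x'$ is within distance $2\delta$ of $x$, and its $\psi$-value is at most $1-20\theta$. This proves part 3.

For part 4, let $u$ attain the minimum in $\chi(x)$. Then $\psi(x)\le\psi(x+u)+\psi(-u)\le2$, and so $\psi((1+t)x+u)\le\chi(x)+2t$. ■

We do not try to recover the span of the $a_i$. It is enough to discard directions along which $\nu$ is very small.

**Lemma 2.2** *In polynomial time we can find a set $J$ of $k$ coordinates and a rational linear projection $\pi$ onto the coordinate subspace $\mathbb R^J$ such that, for all $x$,*
$$\|\pi x\|_\infty\le2^n\|x\|_\infty,\qquad \nu(x-\pi x)\le\theta\|x\|_\infty .$$

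*Proof:* Start with $J=\{1,\dots,n\}$ and the identity map. While $|J|>k$, choose $I\subseteq J$ with $|I|=k+1$. Some non-zero vector of $\ker A^T$ is supported on $I$. After scaling, it lies in one of the $k+1$ boxes
$$\{z\in\mathbb R^I: z_i=1,\ \|z\|_\infty\le1\},\qquad i\in I.$$
Using (F1) on each box, find an index $i$ and a rational $z$ in its box with $\nu(z)\le2^{-n}\theta$. Replace $\pi x$ by $\pi x-(\pi x)_iz$, and delete $i$ from $J$.

Each step at most doubles $\|\pi x\|_\infty$. Hence step $j=0,1,\dots$ adds at most $2^{j-n}\theta\|x\|_\infty$ to $\nu(x-\pi x)$, and both bounds follow. The final map is a product of at most $n$ matrices of polynomial encoding length. ■

We identify $\mathbb R^J$ with $\mathbb R^k$ and put $Z=\pi\Omega\subseteq[-2^n,2^n]^k$. By Lemmas 2.1 and 2.2,
$$|\phi(x)-\phi(\pi x)|\le\theta\quad\text{and}\quad|\chi(x)-\chi(\pi x)|\le\theta\qquad\text{for }x\in\Omega .\tag{2.2}$$
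Every answer $x$ also satisfies
$$\|\pi x-\pi\tilde x\|_1\le k2^nM^{-2}=\frac{\theta\delta}{2M}.\tag{2.3}$$

A rational vector $w\in[-2M,2M]^k$ stands for the inequality $w^T\pi x\le1+2\theta$. We have two routines for testing a single inequality, and one for testing a finite set $W$ of them. Each routine either accepts or returns a counterexample $y$.

**Check$_P(w)$.** Obtain an answer $x$ maximizing $w^T\pi x$. If $w^T\pi\tilde x\ge1+\theta$, return $y=\pi\tilde x$. Otherwise accept.

**Check$_f(w)$.** Let $F(y)=\max\{\phi(y)-1+9\theta,\ 1+2\theta-w^Ty\}$. Find a $\theta/3$-minimizer $y$ of $F$ over $[-2^n,2^n]^k$, and estimate $F(y)$ within $\theta/3$. If the estimate is at most $2\theta/3$, return $y$. Otherwise accept.

**Verify$(W)$.** Estimate $\chi$ within $\theta$ at every vertex of
$$Z_W=\{y\in Z: w^Ty\le1+2\theta\ \text{ for all }w\in W\}.$$
If the estimate at some vertex $v$ exceeds $1-3\theta$, return $y=(1-3\theta)v$. Otherwise accept.

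All three routines run in polynomial time. Check$_f$ does not use the optimization oracle. When it accepts, $F>0$ on the whole box. When it returns $y$, we have $F(y)\le\theta$, that is,
$$\phi(y)\le1-8\theta,\qquad w^Ty\ge1+\theta.\tag{2.4}$$

Figure 1 gives the algorithm. We write $\mathcal A_P$ or $\mathcal A_f$ according to the version of Check that it uses.

> **Input:** $n,L,\alpha,\epsilon,\delta$ and the two oracles.
>
> 1. Let $\Lambda=\{2^i(1+j\epsilon): i,j\in\mathbb Z,\ -L\le i<L,\ 0\le j\le1/\epsilon\}$.
> 2. Obtain $x^0$ and move the origin to $\tilde x^0$. Set $\hat x\leftarrow x^0$, $z_L\leftarrow2^{-L}$ and $z_U\leftarrow2^L$.
> 3. While $\Lambda$ has elements strictly between $z_L$ and $z_U$, let $\lambda$ be a median of these elements and perform (a)–(d). As soon as a good answer $x$ is seen, including $x^0$, set $\hat x\leftarrow x$ and $z_U\leftarrow\lambda$, and end the iteration.
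>    - (a) Compute $\pi$ and $Z$.
>    - (b) By the method of Lemma 2.4, find a set $W$ that Verify accepts and all of whose members Check accepts.
>    - (c) For each $w\in W$, obtain an answer maximizing $w^T\pi x$.
>    - (d) Set $z_L\leftarrow\lambda$.
> 4. Return $\hat x$.

Figure 1: **Algorithms $\mathcal A_P$ and $\mathcal A_f$**

The set $\Lambda$ is handled implicitly, and there are $O(\log(2L/\epsilon))$ iterations. We first prove correctness and then bound the cost of Step 3(b).

**Lemma 2.3** *The output of either algorithm is an extreme point of $P$ and a $((1+\epsilon)\alpha,4\delta)$-solution.*

*Proof:* We show that the algorithm maintains
$$f_{4\delta}(\hat x)\le\alpha z_U,\qquad P\subseteq\{f\ge z_L\}+2\delta B.$$
This suffices, because $\hat x$ is always an answer and $z_U\le(1+\epsilon)z_L$ at the end. Both statements hold initially, and the first is preserved by (2.1).

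Suppose that Step 3(d) is reached, and let $w\in W$. We claim that $\max_{x\in P}w^T\pi x\le1+2\theta$. For Check$_P$, this follows from acceptance and (2.3). For Check$_f$, let $x$ be the answer in Step 3(c). It is not good, so $\phi(\pi x)\le1-19\theta$. The first term of $F(\pi x)$ is therefore negative. Since $F(\pi x)>0$, the second term is positive, as claimed.

It follows that $\pi P\subseteq Z_W$. Verify accepted $W$ and $\chi$ is convex, so $\chi\le1-2\theta$ on $Z_W$. By (2.2), $\chi<1$ on $P$, and hence $P\subseteq U+2\delta B$. ■

The cost of Step 3(b) is governed by the following object, which appears only in the analysis. A *guide* is a non-empty list $q_1,\dots,q_N\in[-M,M]^k$ with two properties.

- **(G1)** If $v\in Z$ and $\chi(v)>1-4\theta$, then $\max_iq_i^Tv\ge1+5\theta$.
- **(G2)** Every point $y$ that Check can return satisfies $\max_iq_i^Ty\le1-\theta$.

A good answer ends the iteration, so Check$_P$ returns $\pi\tilde x$ only for answers that are not good.

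**Lemma 2.4** *Suppose that a guide of size $N$ exists. Without knowing the guide or $N$, we can carry out Step 3(b) deterministically in time polynomial in $N$ and the input size. Unless a good answer interrupts it, the step produces a set with $|W|=O(N\log 2N)$.*

*Proof:* Every returned point has $\|y\|_1\le M$. By (G2), a point returned by Check$(w)$ satisfies
$$w^Ty\ge1+\theta,\qquad \max_iq_i^Ty\le1-\theta .$$
We have $(1-3\theta)(1+2\theta)\le1-\theta$ and $(1-3\theta)(1+5\theta)\ge1+\theta$. So by (G1), a point returned by Verify$(W)$ satisfies
$$\max_{w\in W}w^Ty\le1-\theta,\qquad\max_iq_i^Ty\ge1+\theta .$$

*Rounding.* Let $H$ be the least odd integer with $H\ge4kM/\theta$. We round every returned point to a nearest point of $(2/H)\mathbb Z^k$. In the analysis, we also round each $q_i$ towards zero to $(1/H)\mathbb Z^k$. Each inner product above changes by at most $\theta/2$. From now on, therefore, $\|y\|_1\le2M$ and
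$$\max_iq_i^Ty<1<w^Ty\ \ \text{(Check)},\qquad\max_{w\in W}w^Ty<1<\max_iq_i^Ty\ \ \text{(Verify)}.\tag{2.5}$$

The integer $H^2q_i^Ty$ is even and $H^2$ is odd, so $|q_i^Ty-1|\ge H^{-2}$. Put $r=1/(4MH^2)$. Then the cube $G_i=q_i+[-r,r]^k$ meets none of the hyperplanes $\{w: w^Ty=1\}$. Let $v_0=(2r)^k$, and let $\tau$ be the least integer with $(2/3)^\tau(4M)^k<v_0$. Note that $\tau=O(\log(M/\theta))$.

*The method.* We try the guesses $\mu=1,2,4,\dots$ for $N$. For each guess we maintain a family of polytopes, called *regions*, starting with the single region $[-2M,2M]^k$. We run at most $\mu\tau$ rounds, each of which has three parts.

1. *Clean.* For each region of volume at least $v_0$, apply Check to its centroid. If a point $y$ is returned, intersect the region with $\{w: w^Ty\le1\}$ and repeat. Discard every region whose volume is below $v_0$. Let $W_0$ be the set of accepted centroids of the remaining regions.

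2. *Reweight.* Give each member of $W_0$ weight one. Repeat the following $s=4\mu\lceil\log_2|W_0|\rceil+1$ times. Compute a $1/(2\mu)$-net $W\subseteq W_0$ for the current weights, and call Verify$(W)$. If it accepts, output $W$ and stop. If it returns $y$, double the weight of every $w\in W_0$ with $w^Ty>1$.

3. *Split.* Cut all regions along the $s$ hyperplanes $\{w: w^Ty=1\}$ found in part 2. The full-dimensional pieces are the new regions.

*Progress.* By (2.5), cleaning removes no point of any $G_i$. Splitting never cuts a $G_i$. So each $G_i$ always lies in some region $R_i$, and this region is never discarded. In particular $W_0\neq\emptyset$.

Suppose that $\mu\ge N$, and consider a round that produces no output. Call the centroids of $R_1,\dots,R_N$ after cleaning *special*. Each doubled set is missed by the net, so a repetition multiplies the total weight by at most $1+1/(2\mu)$. If every repetition doubled a special centroid, we would have
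$$2^{s/\mu}\le|W_0|\,e^{s/(2\mu)}\le|W_0|\,2^{3s/(4\mu)},$$
which contradicts the choice of $s$.

Hence some returned $y$ has $w^Ty\le1$ for all special centroids $w$. By (2.5), $q_i^Ty>1$ for some $i$. After splitting, the region containing this $G_i$ lies in $R_i\cap\{w: w^Ty\ge1\}$. By (F2), its volume is at most $2/3$ of that of $R_i$.

This can happen fewer than $\tau$ times for each $i$. The guess $\mu$ therefore succeeds within $\mu\tau$ rounds. So the method stops with some $\mu<2N$, and $|W|=O(N\log2N)$.

*Running time.* Suppose that $t$ distinct hyperplanes have been used for splitting under the current guess. The regions lie in distinct cells of their arrangement, so there are at most $(t+1)^k$ regions. The hyperplanes come from grid points, so $t\le(2MH+1)^k$. This crude bound gives $\log|W_0|=O(\tau)$. In turn $s=O(\mu\tau)$, and so in fact $t=O(\mu^2\tau^2)$. The number of regions is thus polynomial.

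By (F2), a region and its ancestors receive at most $\tau$ cleaning cuts in total. Each region is therefore defined by at most $2k+t+\tau$ inequalities, each of polynomial encoding length. Facts (F3) and (F4) complete the proof. ■

It remains to show that small guides exist. Under (P\*) we use the following geometric statement. Its proof applies the familiar geometric grid of weights [7, 14] to the facets of a polytope.

**Lemma 2.5** *Let $D\subset\mathbb R^k$ be a polytope with $m$ facets, let $C\subseteq D$ be non-empty, compact and convex, and let $0<\sigma<1$ and $0<\zeta\le1$. There is a polytope $Y$, defined by a number of inequalities polynomial in $m$, $1/\sigma$ and $\log(2/\zeta)$, such that*
$$C\subseteq Y\subseteq(1-\sigma)C+\sigma D+\zeta(D-D).$$

*Proof:* We work in the affine hull of $D$, which costs at most $2k$ inequalities. We may assume that $D$ is not a point. Write its facet inequalities as $h_i\ge0$, where $h_i$ is affine and $\max_Dh_i=1$. Let
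$$\Gamma=\{(1-\sigma)^j: 0\le j\le\lceil\sigma^{-1}\ln(k/\zeta)\rceil\}.$$
Its least element is at most $\zeta/k$. Let $\mathcal H$ be the set of all combinations of at most $k$ of the $h_i$ with coefficients in $\Gamma$. Put
$$Y=\{y\in D: h(y)\ge\min_Ch\ \text{ for all }h\in\mathcal H\}.$$
The bound on the number of inequalities and the inclusion $C\subseteq Y$ are clear.

Let $G=(1-\sigma)C+\sigma D+\zeta(D-D)$ and $y\in Y$. Since $G$ is compact and convex, it suffices to show that $\ell(y)\ge\min_G\ell$ for every non-constant affine function $\ell$.

Add a constant so that $\min_D\ell=0$. By linear programming duality and Carathéodory's theorem, $\ell=\sum_{i\in I}\beta_ih_i$ with $|I|\le k$ and all $\beta_i>0$. Scale $\ell$ so that $\max_i\beta_i=1$. Then $\max_D\ell\ge1$.

Rounding each $\beta_i$ up to $\Gamma$ gives $h\in\mathcal H$ with $\ell\le h\le\ell/(1-\sigma)+\zeta$ on $D$. Therefore
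$$\ell(y)\ge(1-\sigma)(h(y)-\zeta)\ge(1-\sigma)\min_C\ell-\zeta\max_D\ell=\min_G\ell. \qquad ■$$

**Lemma 2.6** *Suppose that (P\*) holds and $1<\alpha\le2$. Then $\mathcal A_P$ has a guide of size polynomial in $n$, $m$, $c$, $1/(\alpha-1)$ and $\log(2/\delta)$.*

*Proof:* Let $C=\{x\in P:\phi(x)\le1-\theta\}$. By Lemma 2.1, this compact convex set contains every answer that is not good, and $f\ge\alpha\lambda$ on it.

Apply Lemma 2.5 to the set $A^TC$ in the polytope $D'=D\cap A^T\Omega$, with
$$\sigma=\frac{\alpha-1}{2c},\qquad\zeta=\frac\delta n.$$
By (F4), $D'$ has at most $m+n^{O(1)}$ facets. Let $Y$ be the resulting polytope, and put $Q=\{x\in\Omega:A^Tx\in Y\}$. Then $C\subseteq Q$.

For $x\in Q$ we can write
$$A^Tx=(1-\sigma)y+\sigma z+\zeta A^T(x_1-x_2),\qquad y\in A^TC,\ z\in D',\ x_1,x_2\in\Omega.$$
The point $x'=x-\zeta(x_1-x_2)$ is within distance $\delta$ of $x$. By (P\*),
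$$f(x')\ge(1-\sigma)^c\alpha\lambda\ge\tfrac12(3-\alpha)\alpha\lambda\ge\lambda.$$
Thus $Q\subseteq U+\delta B$, and so $\chi\le1-20\theta$ on $Q$.

Let $B_k$ be the $\ell_1$-ball of $\mathbb R^k$, and put $E=\pi Q+\theta\delta B_k$. By (2.2) and Lemma 2.1(1), $\chi\le1-18\theta$ on $E$. Lemma 2.1(4) then gives
$$\chi\le1-4\theta\quad\text{on }(1+7\theta)E.\tag{2.6}$$

Consider the image of $Q$ under $x\mapsto(\pi x,A^Tx)\in\mathbb R^{2k}$. It is a linear image of the cube, cut by the inequalities of $Y$. By (F4) it has polynomially many vertices. Hence so do its projection $\pi Q$ and the sum $E$, and $E$ has polynomially many facets.

By (2.3), $E$ contains $\pi\tilde x+\frac12\theta\delta B_k$ for every answer $x$ that is not good. Taking $x=x^0$ shows that $E\supseteq\frac12\theta\delta B_k$. The facet description of $E$ can therefore be written as
$$E=\{y: q_i^Ty\le1-\theta,\ i=1,\dots,N\},\qquad\|q_i\|_\infty\le\frac2{\theta\delta}\le M.$$
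Property (G2) holds because the points $\pi\tilde x$ lie in $E$. If $\chi(v)>1-4\theta$, then (2.6) gives an $i$ with $q_i^Tv>(1+7\theta)(1-\theta)\ge1+5\theta$. This is (G1). ■

The next lemma extracts a guide from an arbitrary competing procedure. It does not use (P\*).

**Lemma 2.7** *If $f$ is $(\alpha,\delta,T)$-solvable, then $\mathcal A_f$ has a guide of size $O(T\log T)$.*

*Proof:* Let $C=\{x\in\Omega:\phi(x)\le1-\theta\}\subseteq K$, and put $h(w)=\max_{x\in C}w^Tx$. Fix oracles for $C$, and run the competing procedure on $C$.

The *direction* of an optimization query is its objective. The direction of a separation query at a point outside $C$ is the outward normal that is returned. Directions are non-zero vectors of $\mathbb R^n$. A separation query at a point of $C$ has no direction.

Let $X$ be the set of interior points of $\Omega$ that lie outside $U+\delta B$. Fix $x\in X$, and let $P_x=\operatorname{conv}(C\cup\{x\})$. We have $f\ge\alpha\lambda$ on $C+\delta B$ and $f<\lambda$ on $x+\delta B$. So no point of $C$ is an $(\alpha,\delta)$-solution for $P_x$. The output therefore lies in $C$ with probability at least $2/3$ on input $C$, and with probability at most $1/3$ on input $P_x$.

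If $w^Tx<h(w)$, then $w$ has the same maximum and the same face of maximizers on $P_x$ as on $C$. We may therefore choose oracles for $P_x$ that agree with those for $C$, except on queries whose direction satisfies $w^Tx\ge h(w)$. Using the same random bits in both runs, we obtain
$$\Pr[\text{the run on $C$ uses a direction $w$ with }w^Tx\ge h(w)]\ge\tfrac13\qquad(x\in X).\tag{2.7}$$

Next we move the directions into the span of the $a_i$. Let $X_w=\{x\in\operatorname{int}\Omega: w^Tx\ge h(w)\}$. This convex set is disjoint from the open convex set $\{\phi<1-\theta\}$, since a common point would be an interior point of $C$ that maximizes $w$.

Suppose that $X_w\ne\emptyset$. The open set contains the origin, so separation gives a vector $p(w)$ with $p(w)^Tx\le1-\theta$ on the open set and $p(w)^Tx\ge1-\theta$ on $X_w$. By homogeneity,
$$p(w)^Tx\le\phi(x)\qquad\text{for all }x\in\mathbb R^n.\tag{2.8}$$
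If $X_w=\emptyset$, put $p(w)=0$. Since $\phi$ vanishes on $\ker A^T$, inequality (2.8) places $p(w)$ in the column space of $A$. This space has dimension at most $k$.

Choose $j\in\{1,\dots,T\}$ uniformly. Let $p=p(w)$ if the $j$-th query of the run on $C$ exists and has direction $w$, and let $p=0$ otherwise. The distribution of $p$ is discrete because queries are rational. By (2.7),
$$\Pr[p^Tx\ge1-\theta]\ge\frac1{3T}\qquad(x\in X).$$
By (F3), there are $N=O(T\log T)$ vectors $p_1,\dots,p_N$ satisfying (2.8) such that $\max_ip_i^Tx\ge1-\theta$ on $X$. The same inequality holds on the closure of $X$. (If $X$ is empty, take the single vector $0$.)

Let $q_i$ be the restriction of $p_i/(1-7\theta)$ to the coordinates in $J$. By (2.8), $\|q_i\|_\infty\le2/\delta\le M$. By (2.4) and (2.8), a point $y$ returned by Check$_f$ satisfies
$$q_i^Ty\le\frac{1-8\theta}{1-7\theta}\le1-\theta.$$
This is (G2).

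For (G1), let $v=\pi x$ with $x\in\Omega$ and $\chi(v)>1-4\theta$. Then $\chi(x)>1-5\theta$. By Lemma 2.1(3) and the continuity of $\chi$, the point $x$ lies in the closure of $X$. So $p_i^Tx\ge1-\theta$ for some $i$. Also $p_i^T(x-v)\le\nu(x-v)\le\theta$. Hence
$$q_i^Tv\ge\frac{1-2\theta}{1-7\theta}\ge1+5\theta. \qquad ■$$

We can now prove the main results. The model is that of Section 1.1.

**Theorem 2.8** *Let $f$ be quasi-concave of fixed rank and satisfy (P\*). Given only $n,k,L,\epsilon,\delta$ and the two oracles, a deterministic algorithm finds an extreme point of $P$ that is a $(1+\epsilon,\delta)$-solution. Its running time is polynomial in $n$, $m$, $c$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof:* Run $\mathcal A_P$ with $\alpha=1+\epsilon/4$, and with $\epsilon/4$ and $\delta/4$ in place of $\epsilon$ and $\delta$. Apply Lemmas 2.3, 2.4 and 2.6. ■

For the class of [10], the displacement can be removed.

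**Corollary 2.9** *Let $f:\mathbb R^n\to\mathbb R_+$ be quasi-concave of fixed rank and satisfy (P1)–(P3) for a compact convex set $P\subseteq[-2^L,2^L]^n$. Suppose that $1\le c\le 2^L$ and $\|a_i\|_\infty\le2^L$, and that $a_i^Tx\ge2^{-L}$ and $2^{-L}\le f(x)\le2^L$ on $P$. Given only $n,k,L,\epsilon$ and the two oracles, a deterministic algorithm finds an extreme point $\hat x$ with $f(\hat x)\le(1+\epsilon)\min_Pf$. Its running time is polynomial in $n$, $c$, $L$ and $1/\epsilon$.*

*Proof:* Map the box onto $\Omega$. Apply Theorem 2.8 with accuracy $\epsilon'=\epsilon/8$ and with $\delta=\epsilon'2^{-4L-1}$. A displacement of at most $\delta$ from a feasible point changes each $a_i^Tx$ by at most $\epsilon'2^{-2L}$. This is at most a fraction $\epsilon'/c$ of its value. By (P1) and (P2), $f$ changes by a factor between $1-\epsilon'$ and $e^{\epsilon'}$. The approximation ratio is therefore at most $(1+\epsilon')e^{\epsilon'}/(1-\epsilon')\le1+\epsilon$. ■

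**Theorem 2.10** *Let $f$ be any quasi-concave function of fixed rank that is $(\alpha,\delta,T)$-solvable. Without knowing $T$, algorithm $\mathcal A_f$ finds an extreme point of $P$ that is a $((1+\epsilon)\alpha,4\delta)$-solution. It makes*
$$O\big(T\log^2T\cdot\log(2L/\epsilon)\big)$$
*calls to the optimization oracle. Its running time, including value queries, is polynomial in $T$ and the input size.*

*Proof:* Correctness is Lemma 2.3. Lemmas 2.4 and 2.7 give the running time and show that $|W|=O(T\log^2T)$ in every iteration. After Step 2, the optimization oracle is called only in Step 3(c). ■

The comparison extends to procedures that work only on a polyhedral domain. Suppose that $A$ is rational and that $g$ vanishes outside a polyhedron $D$ given by $m$ rational inequalities. Then $m$ optimization queries either confirm that $A^TP'\subseteq D$ or find a feasible point of value zero. So a procedure that is correct whenever $A^TP'\subseteq D$ satisfies Definition 1.4 with $T+m$ queries.

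**Corollary 2.11** *Fix $k$. Consider a class of quasi-concave functions $f:\mathbb R^n\to\mathbb R_+$ of rank at most $k$, each supplied with an integer $L\ge1$ such that, for $x\in\Omega$ and $\|x'-x\|_1\le2^{-L}$,*
$$2^{-L}\le f(x)\le2^L,\qquad|f(x')-f(x)|\le2^L\|x'-x\|_1.$$
*The following statements about minimization over compact convex subsets of $\Omega$ are equivalent.*

1. *For every $f$ in the class and every $\epsilon$, some randomized procedure finds a $(1+\epsilon)$-approximation with probability at least $2/3$, and its number of optimization and separation queries is bounded by a fixed polynomial in $n$, $L$ and $1/\epsilon$. The procedure may depend on $f$ and may take unlimited time.*
2. *The class has a deterministic FPTAS that uses only the value and optimization oracles and returns an extreme point.*

*When they hold, $\mathcal A_f$ is such an FPTAS.*

*Proof:* Clearly statement 2 implies statement 1. For the converse, let $\epsilon'=\epsilon/8$. Apply Theorem 2.10 with $\alpha=1+\epsilon'$, accuracy $\epsilon'$ and $\delta=\epsilon'2^{-2L-2}$. A displacement of at most $4\delta$ changes $f(x)$ by at most $\epsilon'f(x)$. So the ratio is at most $(1+\epsilon')^3/(1-\epsilon')\le1+\epsilon$. ■

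We end this section by showing that two features of the model cannot be dropped.

*The polyhedron in (P\*) cannot be replaced by a disc.* In the box $[-1,1]^2$, let $f(x)=\max\{0,1-\|x\|_2\}$. This function is concave on the unit disc. For small $\zeta>0$, let $C$ be the disc of radius $1-3\zeta$, and let $\|x\|_2=1-\zeta$. No point of $C$ is a 2-approximation for $\operatorname{conv}(C\cup\{x\})$. So the argument for (2.7) applies to every 2-approximation algorithm. A single direction $w$ satisfies $w^Tx\ge h(w)$ for only an $O(\sqrt\zeta)$ fraction of these points $x$. The number of queries is therefore at least of order $\zeta^{-1/2}$, which is exponential in $L=\lceil\log_2(1/\zeta)\rceil$.

*Value queries outside the cube are necessary.* For $v\in\{0,1\}^n$, let $\ell_v$ be the affine function that equals $\|x-v\|_1$ on $[0,1]^n$. Consider the objective
$$1+\max\{0,\min\{1,2\ell_v(x)\}\}.$$
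It is quasi-concave of rank one, it is concave on the cube, and its minimum there is $1$. On the cube it equals $2$ outside the set $\{x:\|x-v\|_1<1/2\}$, and these $2^n$ sets are disjoint. An algorithm that queries only points of the cube thus needs on the order of $2^n$ queries to achieve a ratio below 2 for $P=[0,1]^n$.

## 3 Applications to 0-1 Combinatorial Problems

Let $S\subseteq\{0,1\}^n$ be a non-empty set over which linear functions can be optimized in polynomial time. The extreme points of $\operatorname{conv}(S)$ are the members of $S$, so the results of Section 2 apply to minimizing $f$ over $S$. For concave costs, non-negativity on the cube can take the place of (P1)–(P3).

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R_+$ be quasi-concave of fixed rank and given by a value oracle. Suppose that $f^{1/c}$ is concave on $[0,1]^n$ for some $c\ge1$. Let an integer $L\ge1$ be given such that*

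- *$f\le2^L$ and $|f(x)-f(x')|\le2^L\|x-x'\|_1^{1/L}$ on $[0,1]^n$, and*
- *every non-zero value of $f$ on $S$ is at least $2^{-L}$.*

*Then a point $\hat x\in S$ with $f(\hat x)\le(1+\epsilon)\min_Sf$ can be found deterministically in time polynomial in $n$, $c$, $L$ and $1/\epsilon$.*

*Proof:* Let $\kappa=\epsilon2^{-L-3}$. Choose the largest power of two $\delta\le1/4$ with $2^L((n+1)\delta)^{1/L}\le\kappa$. Then $\log(1/\delta)$ is polynomially bounded. Put
$$\rho(x)=(1-2\delta)x+\delta\mathbf 1,\qquad P=\rho(\operatorname{conv}S).$$
For $x\in S$, every point within distance $\delta$ of $\rho(x)$ lies in the cube and is within distance $(n+1)\delta$ of $x$. Its value therefore differs from $f(x)$ by at most $\kappa$.

The function $f$ satisfies (P\*) with $D=A^T[0,1]^n$, and $m=n^{O(1)}$ by (F4). The same is then true of $f+\kappa$, whose values on $P$ lie between $\kappa$ and $2^{L+1}$. Theorem 2.8 gives $\hat x\in S$ such that $\rho(\hat x)$ is a $(1+\epsilon/2,\delta)$-solution for $f+\kappa$.

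Let $x^*\in S$ be optimal. Let $\hat x'$ and $x'$ be the points near $\rho(\hat x)$ and $\rho(x^*)$ provided by Definition 1.3. Then
$$f(\hat x)\le f(\hat x')+\kappa\le(1+\tfrac\epsilon2)(f(x')+\kappa)\le(1+\tfrac\epsilon2)f(x^*)+3\kappa.$$
If $f(x^*)=0$, then $f(\hat x)<2^{-L}$, and so $f(\hat x)=0$. Otherwise $3\kappa\le\frac\epsilon2f(x^*)$. ■

For example, $S$ may be the set of spanning trees or perfect matchings of a graph, the set of $s$-$t$ paths in an acyclic digraph, or the set of common bases of two matroids. Theorem 3.1 gives an FPTAS for the following objectives with rational data. In each case a polynomially bounded $L$ can be read from the coefficients.

1. **Concave quadratics.** Let $f_0(x)=b_0+b^Tx-x^TRx$, where $R$ is positive semidefinite of fixed rank and $f_0\ge0$ on $\{0,1\}^n$. The coefficients may have any signs. By concavity, $f_0\ge0$ on the cube, so we can take $f=\max\{f_0,0\}$. One instance is
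$$b^Tx+(a^Tx)\big(a^T(\mathbf 1-x)\big),\qquad a,b\ge0,$$
which adds to a linear cost a charge for every pair of a chosen and an unchosen element.

2. **Long products.** Let $f(x)=\prod_{i=1}^c(b_i+u_i^Tx)$, where every factor is non-negative on the cube and the $u_i$ span a space of fixed dimension. Set $f=0$ wherever a factor is negative. The number $c$ of factors may be part of the input, whereas the product applications in [10] have a constant number of factors.

For undirected $s$-$t$ paths and $s$-$t$ cuts, efficient linear minimization requires non-negative costs. If $f$ is non-decreasing on the cube, we replace $S$ by the family of all supersets of its members. To minimize a linear function over this family, take all elements of negative cost, reset their costs to zero, and add a cheapest member of $S$. Any member of $S$ contained in the final output is at least as good as that output. The path and cut applications of [10] therefore also extend to objectives given by a value oracle.

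## 4 Conclusions

For fixed rank, neither the low-rank representation nor monotonicity is essential to an FPTAS. When the feasible set is given by an oracle, the difficulty of an objective is measured by the number of queries that must be made to that set. Up to the displacement in Definition 1.3 and a factor $1+\epsilon$ in the ratio, a single deterministic algorithm attains this number within logarithmic factors, with polynomial overhead.

We have not optimized the degree of that overhead. When $A$ and $g$ are given and (P1)–(P3) hold, we claim no gain in total arithmetic over [10, 20]. It remains open whether the logarithmic factors in Theorem 2.10 are necessary, and whether the theorem survives when the values of $f$ are noisy.
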